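# The Optimal LoRA Learning Rate under a Standard Head and Squared Loss: An $n^{-3/4}$ Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Hayou, Ghosh and Yu showed that LoRA with a random $A$ and a zero $B$ (Init[A]) has stable features for learning rates up to $n^{-1/2}$, where $n$ is the width. In their synthetic experiment, however, the best rate lies strictly between $n^{-1}$ and $n^{-1/2}$. They attributed this to an "internal instability". We identify the exponent and show that it has a different cause.

We consider nonlinear networks with a nondegenerate frozen backbone, a frozen Gaussian head of variance $1/n$, and an adapter on every hidden layer. Training uses full-batch Adam on the squared loss, with the data, depth, rank and number of steps fixed. For schedules with an arbitrarily small random jitter, every learning rate below a small multiple of $n^{-1/2}$ that improves the expected final loss is $\Theta(n^{-3/4})$. Such rates exist for two steps and for all sufficiently long schedules.

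Under a convergence condition satisfied by Gaussian backbones with analytic activations, we also derive the limiting dynamics and prove that the rescaled loss curve converges. The limit is the same for every LoRA+ ratio $o(\sqrt n)$, however large the internal features become. At ratio $\sqrt n$, the two standard initializations exchange their scaling laws.

## 1 Introduction

Large pretrained models are usually adapted to a new task by training a small number of added parameters. Low Rank Adaptation (LoRA) [2] adds a trainable product $BA$ to each frozen weight matrix. One factor starts at zero and the other is random: $A$ under Init[A], and $B$ under Init[B]. The learning rate is then found by search, and one would like to know how the outcome of that search depends on the width $n$.

Hayou, Ghosh and Yu [1] approached this through the size of the adapter's output. It stays bounded for rates up to $n^{-1/2}$ under Init[A], and up to $n^{-1}$ under Init[B]. Their paper leaves two questions open.

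1. In their teacher-student experiment, the optimal rate under Init[A] falls strictly between these two scales. They suggest a trade-off between feature learning and the growth of the internal feature $A\underline Z$, and use $0.7$ as an illustrative exponent. What is the exponent, and what determines it?
2. How does the initialization interact with LoRA+ [3], which gives $A$ and $B$ different rates?

We address both by studying the network output and the loss. The mechanism is simple to state. Under Init[A], a few Adam steps of size $\eta$ give the adapter an output with entries of order $n\eta^2$. This output is aligned with the backpropagated gradient, so a head of variance $1/n$ amplifies it by $\sqrt n$. The prediction moves by $n^{3/2}\eta^2$, which is of order one at $\eta=n^{-3/4}$.

To turn this count into a theorem about the optimal rate, we need three further facts. The count must remain valid in a deep nonlinear network. Larger rates must fail to recover from their first overshoot. Finally, Adam must lower the loss at the critical scale, although it starts next to a saddle point.

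**Related Work.** The analyses in [1, 3] use a single example and a single adapter, and select rates by the size of feature updates. Chen, Villar and Hayou [4] extend this approach to growing rank and retain the width exponent $-1/2$ for Init[A]. Liao and Yu [5] split the adapter output into an initialization term and a learned term; the same split appears in our Lemma 1. Zhu et al. [6] compare freezing $A$ with freezing $B$. Schulman et al. [7] point out that the scale invariance of Adam makes some LoRA hyperparameters redundant. To our knowledge, the width exponent of the loss-minimizing LoRA rate has not been proved before.

**Large Width Limits.** Yang and Hu [8] showed that a standard head is compatible with stable outputs only when feature updates vanish. Haas et al. [9] study this constraint under different losses. The factor $\sqrt n$ above is the one found in those works. Our linearization is in the spirit of lazy training [10] and of kernel descriptions of finetuning [11], but our limit remains nonlinear in the trainable parameters. Yang and Littwin [12] construct infinite-width limits for adaptive optimizers. Hayou [13] proves learning rate transfer for linear networks trained by gradient descent.

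**Contributions.** In the setting of Section 2 (standard frozen head, squared loss, full-batch Adam, fixed number of steps), we prove the following.

1. For jittered schedules and small perturbations of the backbone, we give matching upper and lower bounds on the change in the output. They cover both initializations and any ratio of learning rates (Theorem 1).
2. For jittered schedules, the optimal Init[A] rate in $(0,\bar c\,n^{-1/2}]$ is $\Theta(n^{-3/4})$ whenever finetuning helps. We prove that it helps for two steps and for long schedules. The constant $\bar c$ is small in general, and arbitrary for one adapter with an activation such as tanh or GELU (Theorem 2).
3. When the frozen features have a nondegenerate limit, so do the training dynamics. Internal instability has no effect on the limiting loss (Theorem 3).
4. In the regime of item 1, the necessary scaling laws for Init[A] and Init[B] are exchanged at LoRA+ ratio $\sqrt n$ (Corollary 1).

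## 2 Setup and Definitions

We consider the network

$$
\begin{cases}
Y_0(x)=W_{in}x,\\
Y_l(x)=\tau Y_{l-1}(x)+(W_l+B_lA_l)\,\phi(Y_{l-1}(x)),\qquad l\in[L],\\
f(x)=n^{-1/2}\,v^\top\phi(Y_L(x)),
\end{cases}
\tag{1}
$$

where $\tau\in\{0,1\}$, $B_l\in\mathbb R^{n\times r}$ and $A_l\in\mathbb R^{r\times n}$. The backbone $(W_{in},W_l)$ is deterministic and may be pretrained. The head $v\sim\mathcal N(0,I_n)$ is frozen. The student model of [1] is the case $L=1$, $\tau=1$, $\phi=\mathrm{ReLU}$.

The data are $(x_i,y_i)_{i\le N}$. We write $f_t\in\mathbb R^N$ for the outputs after $t$ steps. The residual is $\chi^t=f_t-y$, with $\chi=\chi^0$, and the loss is $\mathcal L_t=\frac12|\chi^t|^2$. The data, $L$, $r$ and the number of steps $T\ge2$ are fixed as $n\to\infty$.

**Notation.** On $\mathbb R^n$ we use the normalized quantities $\langle u,w\rangle=n^{-1}\sum_ju_jw_j$, $\|u\|_m=(n^{-1}\sum_j|u_j|^m)^{1/m}$ and $\|u\|=\|u\|_2$. In fixed dimension, $|\cdot|$ is the Euclidean norm. The entrywise product is $\circ$. For a family $V=(V_i)_{i\le N}$ in $\mathbb R^n$, $w\in\mathbb R^N$ and $b\in\mathbb R^n$, we set

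$$w\cdot V=\sum_iw_iV_i\in\mathbb R^n,\qquad \langle b,V\rangle=(\langle b,V_i\rangle)_{i\le N}\in\mathbb R^N.$$

The $j$-th *row* of $V$ is $(V_{i,j})_{i\le N}$. We write $X_n=\Omega_P(d_n)$ if $d_n/|X_n|$ is tight, and $\Theta_P$ for both $O_P$ and $\Omega_P$. The letter $K$ denotes a random variable that depends only on $v$ and the initial adapters and has all moments bounded uniformly in $n$. Both $K$ and constants $C$ may change from line to line.

### 2.1 The Frozen Network

From now on $Y_l$ refers to the network without adapters, and a tilde marks the corresponding quantity in the adapted network. Define the forward and backward vectors

$$Z_{l,i}=\phi(Y_{l-1}(x_i)),\qquad J_{l,i}=\sqrt n\,\frac{\partial f(x_i)}{\partial Y_l}.$$

**Assumption 1.** There are $C,\kappa>0$ such that the following hold for all large $n$.

- (a) $\|W_l\|_{op}\le C$ and $\|Y_0(x_i)\|\le C$.
- (b) For all $w\in\mathbb R^N$ and $l\in[L+1]$, we have $\|w\cdot Z_l\|_1\ge\kappa|w|$ and $\|\sum_iw_i\phi'(Y_L(x_i))\|_1\ge\kappa|w|$.
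- (c) Either $\phi$ and $\phi'$ are Lipschitz, or $\phi$ is the ReLU and, for all $l\in[L]$ and all $i$,
$$\lim_{s\to0}\limsup_n\ n^{-1}\#\{j:|Y_l(x_i)_j|\le s\}=0.$$

The next assumption is used only in Theorem 3.

**Assumption 2.** The empirical laws of the rows of $Z_l$ ($l\le L+1$) and of $J_l$ ($l\le L$) converge in the Wasserstein-2 distance, in probability. The limits are the laws of vectors $\mathsf Z_l,\mathsf J_l\in\mathbb R^N$. These laws are deterministic and give no mass to any hyperplane through the origin.

**Proposition 1.** *Let the $x_i\in\mathbb R^d$ be nonzero and pairwise nonparallel. Let $W_{in}$ and the $W_l$ have independent $\mathcal N(0,1/d)$ and $\mathcal N(0,1/n)$ entries. For the ReLU, Assumption 1 holds almost surely. If $\phi$ is real analytic and not affine, with $\phi'$ and $\phi''$ bounded, both assumptions hold almost surely.*

### 2.2 Initialization and Optimizer

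The two schemes are:

- Init[A]: $B^0_l=0$, and $A^0_l$ has independent $\mathcal N(0,1/n)$ entries.
- Init[B]: $A^0_l=0$, and $B^0_l$ has independent $\mathcal N(0,1/r)$ entries.

We use Adam [14] with bias correction, $\beta_1\ge0$ and $\beta_1^2<\beta_2<1$, without weight decay or a damping constant. A coordinate with gradient history $g_1,\dots,g_t$ has the processed gradient

$$
U_t(g)=\frac{\sum_{s\le t}\mu_{ts}g_s}{(\sum_{s\le t}\nu_{ts}g_s^2)^{1/2}},\qquad
\mu_{ts}=\frac{(1-\beta_1)\beta_1^{t-s}}{1-\beta_1^t},\qquad
\nu_{ts}=\frac{(1-\beta_2)\beta_2^{t-s}}{1-\beta_2^t},
$$

with $0/0=0$. At step $t$, entries of $A_l$ move by $-\eta_A\lambda_tU_t$, and entries of $B_l$ by $-\eta_B\lambda_tU_t$. Vanilla LoRA has $\eta_A=\eta_B=\eta$.

The *schedule* $(\lambda_t)\in(0,1]^T$ may be deterministic or random. It is independent of the weights, and its law does not depend on $n$. It is *jittered* if the $\lambda_t$ are independent and have densities. Any deterministic schedule becomes jittered after an arbitrarily small perturbation.

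### 2.3 LoRA Features and Optimal Learning Rates

As in [1], the LoRA features of a layer with input $\underline Z$ are $Z_A=A\underline Z$ and $Z_B=BZ_A$.

**Definition 1 (Useful and optimal rates).** Let $R_n=\mathbb E\,\mathcal L_T$, viewed as a function of the learning rates, so that $R_n(0)=\mathbb E\,\mathcal L_0$. A sequence of rates is *useful* if $\limsup_n(R_n-R_n(0))<0$. It is *optimal* in a given range if $R_n$ is within $o(1)$ of its infimum over that range.

## 3 LoRA Finetuning in the Large Width Limit

Assumption 1 is in force throughout. All proofs are in the appendix.

### 3.1 A bilinear formula for the output

Set $p=n\eta_A$ and $q=\sqrt n\,\eta_B$, and define:

| | Output scale $\Gamma$ | Perturbation size $\varepsilon$ |
|---|---|---|
| Init[A] | $q(1+p)$ | $\eta_B(1+p)+\sqrt n\,\eta_B\mathbf 1_{L>1}$ |
| Init[B] | $p(1+q)$ | $p(1+\eta_B)$ |

For vanilla LoRA, $\varepsilon=O(1)$ is exactly the stability condition of [1].

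Write row $k$ of $A_l-A_l^0$ as $\eta_Aa_{lk}$, and column $k$ of $B_l-B^0_l$ as $\eta_Bb_{lk}$. The entries of $a_{lk}$ and $b_{lk}$ stay bounded during training. Define four vectors in $\mathbb R^N$:

$$
z_{lk}=\langle a_{lk},Z_l\rangle,\quad u_{lk}=\langle b_{lk},J_l\rangle,\quad
\xi_{lk}=\big((A^0_lZ_{l,i})_k\big)_i,\quad \zeta_{lk}=n^{-1/2}\big((B_l^{0\top}J_{l,i})_k\big)_i .
$$

We drop the indices $l,k$ when they are clear.

**Lemma 1.** *The following hold uniformly over all $a,b$ with entries bounded by a constant.*

*(a) If $\varepsilon=O(1)$, then $|f-f_0|=O_P(\Gamma)$. Under Init[A], moreover, $|f-f_0|\le K\Gamma$ and $|Z_A|\le K(1+p)$.*

*(b) If $\varepsilon\to0$, then*

$$f-f_0=\sum_{l,k}(\zeta_{lk}+q\,u_{lk})\circ(\xi_{lk}+p\,z_{lk})+o_P(\Gamma).\tag{2}$$

*(c) Let $\varepsilon\to0$ and $\tilde\chi=f-y$. Up to positive factors that do not depend on $a,b$, and with errors measured in $\|\cdot\|$, the gradients under Init[A] are*

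$$\nabla_b=(\tilde\chi\circ(\xi+pz))\cdot J+o_P(|\tilde\chi|(1+p)),\qquad \nabla_a=(\tilde\chi\circ u)\cdot Z+o_P(|\tilde\chi|).$$

*Under Init[B], $\nabla_b=(\tilde\chi\circ z)\cdot J+o_P(|\tilde\chi|)$.*

The two terms in each factor of (2) are the random and the learned part of that factor.

### 3.2 Large output updates are not undone

We say that we are in the *analytic one-layer case* if $L=1$ and $\phi$ extends holomorphically, with bounded derivative, to a strip around $\mathbb R$. This includes tanh, softplus, SiLU and GELU.

**Theorem 1.** *Let the schedule be jittered and let $\varepsilon\to0$. Under either initialization,*

$$|f_T-f_0|=\Theta_P(\Gamma).$$

*In the analytic one-layer case with Init[A] and $\eta_A=\eta_B$, it is enough that $\varepsilon=O(1)$.*

Thus, when $\Gamma\to\infty$, the final loss diverges in probability. The jitter excludes exact cancellations. With one example, for instance, a specially chosen third step can undo the second update of $A$ to leading order. After the second step, the proof uses only the boundedness of the updates, so later steps may use arbitrary mini-batches.

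### 3.3 Init[A] leads to an optimal learning rate of order $n^{-3/4}$

**Theorem 2.** *Use Init[A] with $\eta_A=\eta_B=\eta$.*

*(a) For every schedule, $\eta\ll n^{-3/4}$ implies $R_n(\eta)-R_n(0)\to0$, and $n^{-3/4}\ll\eta\ll n^{-1/2}$ implies $\mathcal L_2=\Theta_P(n^3\eta^4)\to\infty$.*

*(b) There is a constant $\Lambda_0$, independent of $T$ and of the schedule, with the following property. If*

$$T=2\qquad\text{or}\qquad \mathbb E\sum_{t\le T}\lambda_t\ge\Lambda_0,\tag{3}$$

*then $\eta=c\,n^{-3/4}$ is useful for every sufficiently small $c>0$.*

*(c) Let the schedule be jittered. There are $\bar c,c_1,C>0$ such that, for all large $n$,*

$$R_n(\eta)\ge c_1n^3\eta^4-C\qquad\text{for all }\eta\le\bar c\,n^{-1/2}.$$

*Every useful sequence in this range is $\Theta(n^{-3/4})$. If there is one, in particular under (3), every optimal sequence in this range satisfies*

$$\eta_n^*=\Theta(n^{-3/4}).$$

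*In the analytic one-layer case, $\bar c$ can be any constant.*

*(d) If the schedule is jittered and $\eta=\Theta(n^{-3/4})$, then at step $T$ we have $\max|Z_A|=\Theta_P(n^{1/4})$ and $\max\|Z_B\|=\Theta_P(n^{-1/2})$. The maxima are over layers and examples.*

This is consistent with three observations in [1]: the optimal rate lies between $n^{-1}$ and $n^{-1/2}$, $Z_A$ grows with the width, and $Z_B$ shrinks. It does not contradict the theorems of [1], which concern the size of $Z_B$ and not the loss.

**Remark (the role of the head).** In (1), $f=S\langle v,\phi(Y_L)\rangle$ with $S=\sqrt n$. Suppose instead that $1\ll S\le\sqrt n$ and that all $y_i\ne0$. For Init[A] and $\varepsilon\to0$, the proofs of Lemma 1 and Theorem 1 apply with $q=S\eta_B$ and the same $\varepsilon$. A rate $\eta\ll n^{-1/2}$ then moves the output by order one exactly when $\eta\asymp(nS)^{-1/2}$. The exponent $-1/2$ is approached as $S$ approaches its $\mu$P value $1$.

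### 3.4 The optimal rate transfers, and internal instability is harmless

For a random vector $\mathsf V\in\mathbb R^N$ and a history $w=(w^0,\dots,w^{t-1})$ in $\mathbb R^N$, put

$$\mathcal U_t^{\mathsf V}(w)=\mathbb E\big[U_t(w^0\cdot\mathsf V,\dots,w^{t-1}\cdot\mathsf V)\,\mathsf V\big].$$

Draw $\chi^0\sim\mathcal N(-y,\mathbb E\,\mathsf Z_{L+1}\mathsf Z_{L+1}^\top)$ and $\xi_{lk}\sim\mathcal N(0,\mathbb E\,\mathsf Z_l\mathsf Z_l^\top)$, independently of each other and of the schedule. For each $(l,k)$, start from $u^0=z^0=z^1=0$ and define

$$
\begin{aligned}
u^1&=-\lambda_1\,\mathcal U_1^{\mathsf J_l}(\chi^0\circ\xi),\qquad u^2=(1+\lambda_2/\lambda_1)\,u^1,\\
z^t&=z^{t-1}-\lambda_t\,\mathcal U_t^{\mathsf Z_l}\big((\chi^s\circ u^s)_{s<t}\big),\qquad t\ge2,\\
u^t&=u^{t-1}-\lambda_t\,\mathcal U_t^{\mathsf J_l}\big((\chi^s\circ z^s)_{s<t}\big),\qquad t\ge3,\\
\chi^t&=\chi^0+c^2\sum_{l,k}u^t_{lk}\circ z^t_{lk}.
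\end{aligned}
\tag{4}
$$

Let $R_\infty(c)=\frac12\mathbb E|\chi^T|^2$ for this recursion.

**Theorem 3.** *Suppose also that Assumption 2 holds. Use Init[A], fix ratios $\rho_n=\eta_B/\eta_A=o(\sqrt n)$, and parametrize the rates by $\sqrt{\eta_A\eta_B}=c\,n^{-3/4}$.*

*(a) For every schedule, the residuals $(\chi^t)_{t\le T}$ converge in law to those of (4). Moreover, $R_n\to R_\infty$ locally uniformly in $c\in[0,\infty)$.*

*(b) Let the schedule be jittered and satisfy (3). Tune $c$ over the range $\varepsilon\le\bar\varepsilon$, where $\bar\varepsilon$ is a small enough constant. Then $\inf R_n\to\min R_\infty<R_\infty(0)$. Every optimal sequence $c_n^*$ approaches the compact set $\arg\min R_\infty\subset(0,\infty)$.*

If the minimizer is unique, $n^{3/4}\eta_n^*$ therefore converges for vanilla LoRA.

The limit does not involve $\rho_n$, whereas $Z_A$ reaches order $n^{1/4}\rho_n^{-1/2}$. We can make $Z_A$ diverge arbitrarily slowly, or as fast as the $n^{1/2}$ singled out in [1], without changing the limiting loss curve. In this setting there is no trade-off with internal instability.

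### 3.5 LoRA+ exchanges the two initializations

**Corollary 1.** *Let the schedule be jittered. There is $\bar\varepsilon>0$ such that every useful sequence with $\varepsilon\le\bar\varepsilon$ has $\Gamma=\Theta(1)$. In terms of $\rho=\eta_B/\eta_A$, this necessary condition reads as follows.*

| Ratio | Init[A] | Init[B] |
|---|---|---|
| $\rho\ll\sqrt n$ | $\eta_A\eta_B\asymp n^{-3/2}$ | $\eta_A\asymp n^{-1}$ |
| $\rho\asymp\sqrt n$ | $\eta_A\asymp n^{-1},\ \eta_B\asymp n^{-1/2}$ | $\eta_A\asymp n^{-1},\ \eta_B\asymp n^{-1/2}$ |
| $\rho\gg\sqrt n$ | $\eta_B\asymp n^{-1/2}$ | $\eta_A\eta_B\asymp n^{-3/2}$ |

In the upper left and lower right cells, the product of the two learned parts dominates (2). In the other two corners its coefficient $pq$ vanishes. So the ratio $\rho\asymp n$ proposed in [3] brings the second factor into play under Init[B], and takes it out of play under Init[A].

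## 4 Conclusion and Limitations

Under a standard head and squared loss, the Init[A] learning rate is limited by the network output long before the features become unstable. This yields the exponent $-3/4$, a width-free loss curve, and a transition in the LoRA+ ratio at $\sqrt n$.

Several points remain open. For $T\ge3$ and schedules shorter than $\Lambda_0$, we identify the optimal exponent only when some rate is useful. Our $\Lambda_0$ depends on the data and is far from sharp. Outside the analytic one-layer case, we do not treat large multiples of $n^{-1/2}$, and we never search beyond the stable range of [1]. For Init[B] we prove necessary conditions only, and we do not rank the tuned losses of the two schemes.

The setting also matters. We do not cover attention, a trained head, or a number of steps that grows with $n$. Cross-entropy tolerates diverging outputs [9], and sweeps on language models have found a much weaker dependence on width [15]. We do not claim the exponent $-3/4$ for those settings.

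## Appendix A. Theory and Proofs

All asymptotic statements below hold along arbitrary subsequences of widths.

### A.1 Preliminaries

**Adam.** The map $U_t$ is odd, invariant under positive scaling, and continuous away from $0$. It satisfies $U_t(g,\dots,g)=\operatorname{sign}g$ and $U_2(0,g)=\sigma\operatorname{sign}g$ for a constant $\sigma>0$. We need three more properties, all uniform in $t$.

- **(U1)** $|U_t|\le M$, where $M^{-2}=(1-\beta_2)(1-\beta_1^2/\beta_2)$. This follows from Cauchy–Schwarz and $\sum_s\mu_{ts}^2/\nu_{ts}\le M^2$.
- **(U2)** For any real $\gamma$, we have $\gamma\,U_t(g)\ge|\gamma|-2Me$, where $e^2=\sum_s\nu_{ts}(g_s-\gamma)^2$. Indeed, the numerator of $U_t$ is within $Me$ of $\gamma$, and the denominator is within $e$ of $|\gamma|$. Hence $\big||\gamma|U_t-\gamma\big|\le2Me$.
- **(U3)** If $0\le\gamma_1\le\dots\le\gamma_t$, $\gamma_t>0$ and $g_s\in[\gamma_s/2,3\gamma_s/2]$, then $U_t(g)\ge(1-\beta_1)/3$. Indeed, the numerator is at least $(1-\beta_1)\gamma_t/2$, and the denominator is at most $3\gamma_t/2$.

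We also use the elementary bound

$$0\le\|G\|_1-\langle\operatorname{sign}(G+e),G\rangle\le2\|e\|_1.\tag{5}$$

**Nondegeneracy.** We have $J_{L,i}=v\circ\phi'(Y_L(x_i))$. For a fixed unit vector $w$, the variable $\|w\cdot J_L\|_1$ has mean at least $\kappa\sqrt{2/\pi}$ and variance $O(1/n)$. It is $C\|v\|$-Lipschitz in $w$. A finite net shows that, with probability tending to one,

$$\|w\cdot J_L\|_1\ge\kappa|w|/2\qquad\text{for all }w.\tag{6}$$

The vector $f_0$ is Gaussian, with covariance between $\kappa^2I$ and $CI$. Under Init[A], the same is true of the $\xi_{lk}$, which are independent of $v$. Under Init[B], $\zeta_{Lk}$ is Gaussian given $v$, with covariance at least $\kappa^2I/(4r)$ on the event (6). Consequently, every coordinate of $\chi$ is $\Theta_P(1)$, and so is every coordinate of $\xi_{Lk}$ or $\zeta_{Lk}$, according to the scheme.

**Lemma 2.** *Let $\lambda\in(0,1]$ have a density. Let $F_n$ be random $\mathbb C^N$-valued functions, independent of $\lambda$, that are holomorphic and bounded by $O_P(1)$ on a neighborhood of $[0,1]$ of width $\Omega_P(1)$. If $|F_n(0)|+|F_n'(0)|=\Omega_P(1)$, then $|F_n(\lambda)|=\Omega_P(1)$.*

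*Proof.* By conditioning and selecting a coordinate, it suffices to treat the following class for each fixed $m$. It consists of the scalar holomorphic functions on the $1/m$-neighborhood of $[0,1]$ with $|F|\le m$ and $|F(0)|+|F'(0)|\ge1/m$. We claim that $\sup_F\mathbb P(|F(\lambda)|\le s)\to0$ as $s\to0$. Otherwise, Montel's theorem gives a locally uniform limit $F\not\equiv0$ with $\mathbb P(F(\lambda)=0)>0$. This is impossible, because $F$ has finitely many zeros in $[0,1]$. ∎

### A.2 Proof of Lemma 1

Fix an example and omit its index. Assume $\varepsilon=O(1)$. Define

$$\omega_n(D)=\max_{l\in[L]}\ \sup_{\|d\|\le D}\|\phi'(Y_l+d)-\phi'(Y_l)\|_4 .$$

This function is bounded, and $\omega_n(D_n)\to0$ whenever $D_n\to0$. For Lipschitz $\phi'$, this follows from $|\phi'(y+d)-\phi'(y)|^4\le Cd^2$. For the ReLU, the derivative changes only where $|Y_{l,j}|\le s$ or $|d_j|\ge s$. We then apply Assumption 1(c) and Markov's inequality, and let $s\to0$.

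Let $g_L=v$ and $g_{l-1}=W_l^\top J_l$, so that $J_{l-1}=\tau J_l+\phi'(Y_{l-1})\circ g_{l-1}$. Each $g_l$ is the image of $v$ under a deterministic matrix of bounded norm. Its entries are Gaussian with bounded variance, so $\|g_l\|_4\le K$.

**Forward pass.** Let $\Delta_l=B_lA_l$ and $D_l=\|\tilde Y_l-Y_l\|$. Then $D_0=0$ and

$$D_l\le C(1+\|\Delta_l\|_{op})D_{l-1}+\|\Delta_lZ_l\|.$$

Under Init[A], we have $\|B_l\|_{op}\le C\sqrt n\,\eta_B$ and $\|A_l\|_{op}\le K(1+p/\sqrt n)$. Thus $\|\Delta_l\|_{op}\le K\varepsilon$ if $L>1$. Also $A_lZ_l$ has coordinates $\xi+pz$, so $\|\Delta_lZ_l\|\le K\eta_B(1+p)$. Therefore

$$D_l\le K\eta_B(1+p)=K\Gamma/\sqrt n,\qquad |A_l(\tilde Z_l-Z_l)|\le K\varepsilon(1+p).$$

The second quantity vanishes for $l=1$, and is at most $K(\sqrt n+p)D_{l-1}$ otherwise. Since $|f-f_0|\le C\sqrt n\|v\|D_L$, part (a) follows for Init[A].

Under Init[B], $\|\Delta_l\|_{op}\le K\varepsilon$. Hence

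$$D_l\le K\varepsilon,\qquad |Z_A|\le Kp,\qquad |A_l(\tilde Z_l-Z_l)|\le K\varepsilon p,$$

with $K$ depending only on the $B_l^0$.

**Backward pass.** Hölder's inequality gives $\|\tilde J_L-J_L\|\le K\omega_n(K\varepsilon)$ and, for $l\ge2$,

$$\|\tilde J_{l-1}-J_{l-1}\|\le K\|\tilde J_l-J_l\|+K\|\Delta_l\|_{op}+\|g_{l-1}\|_4\,\omega_n(K\varepsilon).$$

So $\|\tilde J_l-J_l\|=o_P(1)$ when $\varepsilon\to0$. The exact gradients are proportional to $\sum_i\tilde\chi_i(A_l\tilde Z_{l,i})_k\tilde J_{l,i}$ and $\sum_i\tilde\chi_i(B_l^\top\tilde J_{l,i})_k\tilde Z_{l,i}$. Substituting the estimates above proves (c).

**Linearization.** Let $\Phi(e)$ be the output of the frozen network when a vector $e_l$ is added at each layer $l$, and let $Y_l(e)$ be the resulting hidden states. If $\|e_l\|,\|e'_l\|\le D$ for all $l$, we claim that

$$\Big|\Phi(e')-\Phi(e)-\sqrt n\sum_l\langle J_l,e_l'-e_l\rangle\Big|\le K\sqrt n\,\omega_n(CD)\max_l\|e'_l-e_l\|.\tag{7}$$

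Put $d_l=Y_l(e')-Y_l(e)$, so that $\|d_l\|\le C\max_m\|e_m'-e_m\|$. Then $\phi(Y_l(e'))-\phi(Y_l(e))=\phi'(Y_l)\circ d_l+\varrho_l$, where

$$\varrho_l=d_l\circ\int_0^1\big[\phi'(Y_l(e)+sd_l)-\phi'(Y_l)\big]\,ds .$$

The recursion for $J_l$ gives

$$\langle J_l,d_l\rangle=\langle J_{l-1},d_{l-1}\rangle+\langle g_{l-1},\varrho_{l-1}\rangle+\langle J_l,e'_l-e_l\rangle.$$

Summing over $l$, the expression inside the absolute value in (7) equals $\sqrt n\sum_l\langle g_l,\varrho_l\rangle$. Each inner product is at most $\|g_l\|_4\|d_l\|\,\omega_n(CD)$ in absolute value. This proves (7).

Under Init[A], apply (7) with $e=0$ and $e'$ the actual adapter outputs. The error is at most $K\Gamma\omega_n(K\varepsilon)$. The main term is $\sum_{l,k}qu_{lk}(A_l\tilde Z_l)_k$. Together with the forward estimates, this proves (b).

**The random part under Init[B].** Let $h=(h_l)\in\mathbb R^{Lr}$ collect the actual features $Z_A$. Apply (7) with $e_l=B_l^0h_l$ and $e'_l=B_lh_l$. This gives

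$$\Big|f-\Phi(B^0h)-\sum_{l,k}qu_{lk}h_{lk}\Big|\le Kpq\,\omega_n(K\varepsilon).$$

It remains to bound $\Psi(h)=\Phi(B^0h)-\Phi(0)-\sum\zeta_{lk}h_{lk}$ over the whole ball $|h|\le\delta:=Kp$. In this step, $K$ depends only on $B^0$.

Define $d_0=0$ and $d_l=\tau d_{l-1}+W_l(\phi'(Y_{l-1})\circ d_{l-1})+B_l^0h_l$. The vector $d_l$ is linear in $h$, and its coefficient vectors have Gaussian entries of bounded variance. So $\|d_l\|_4\le K|h|$. Let

$$H_l=\phi(Y_l(B^0h))-\phi(Y_l)-\phi'(Y_l)\circ d_l,\qquad E_l=\|Y_l(B^0h)-Y_l-d_l\|.$$

Then $\|H_l\|\le CE_l+\|d_l\|_4\,\omega_n(\|d_l\|)$ and $E_l\le E_{l-1}+C\|H_{l-1}\|$. By induction, $\|H_L(h)\|\le\delta\theta$ on the ball, where $\theta=K\omega_n(Kp)$. The map $H_L$ is also $K$-Lipschitz.

Now $\Psi(h)=\sqrt n\langle v,H_L(h)\rangle$, and $H_L$ does not depend on $v$. Given $B^0$, $\Psi$ is therefore a centered Gaussian process with $\Psi(0)=0$ and canonical metric $\|H_L(h)-H_L(h')\|$. Dudley's inequality [16, Section 8.1] bounds its expected supremum by $C\int\sqrt{\log\mathcal N(s)}\,ds$, where $\mathcal N(s)$ is the covering number in this metric. Here the diameter is at most $2\delta\theta$, and $\mathcal N(s)\le(1+2K\delta/s)^{Lr}$. Hence

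$$\mathbb E_v\sup_{|h|\le\delta}|\Psi(h)|\le C\delta\int_0^{2\theta}\sqrt{\log(1+2K/s)}\,ds .$$

This is $O_P(p)$, and it is $o_P(p)$ when $\varepsilon\to0$. In the latter case $h_{lk}=pz_{lk}+o_P(p)$. Parts (a) and (b) follow. ∎

A state with $a=0$ does not depend on $\eta_A$, so Lemma 1 applies to it with $p=0$. Likewise, it applies with $q=0$ when $b=0$.

### A.3 Proof of Theorem 1

The upper bound is Lemma 1(a). For the lower bound, let $Q_t(\lambda)$ be $\Gamma^{-1}$ times the sum in (2) after step $t$, viewed as a function of $\lambda=\lambda_t$.

The update directions at step $t$ do not depend on $\lambda_t$. So $Q_t$ is a polynomial of degree at most two, independent of $\lambda_t$, with coefficients $O_P(1)$. Moreover, $Q_t(0)=Q_{t-1}(\lambda_{t-1})$. By Lemma 2 and induction, $Q_T(\lambda_T)=\Omega_P(1)$ as soon as

$$Q_1'(0)=\Omega_P(1)\qquad\text{or}\qquad Q_2'(0)=\Omega_P(1).\tag{8}$$

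By (2), it therefore suffices to prove (8).

**Init[A].** The first step gives $a^1=0$ and $u^1=-\lambda_1s$, where

$$s_{lk}=\big\langle\operatorname{sign}((\chi\circ\xi_{lk})\cdot J_l),J_l\big\rangle,\qquad \chi\cdot(s_{lk}\circ\xi_{lk})=\|(\chi\circ\xi_{lk})\cdot J_l\|_1.\tag{9}$$

The last quantity is nonnegative, and it is $\Omega_P(1)$ for $l=L$ by (6). Passing to a subsequence, we may assume that $p$ is bounded or that $p\to\infty$.

If $p$ is bounded, then $\chi\cdot Q_1'(0)=-(1+p)^{-1}\sum_{l,k}\|(\chi\circ\xi_{lk})\cdot J_l\|_1$, and (8) holds.

Suppose $p\to\infty$. The first step may already have changed the residual substantially, so we first check that the second gradient is not degenerate. Put $h=\sum_ks_{Lk}\circ\xi_{Lk}$. By (9), $|h|=\Theta_P(1)$. We have

$$\chi^1=\chi-q\lambda_1h+o_P(1+q).$$

For $L=1$ this is (2) with $p=0$. For $L>1$ it holds because $q\to0$.

Choose $i$ maximizing $|h_i|$; this choice is independent of $\lambda_1$. Lemma 2, applied to $(\chi_i-q\lambda h_i)/(1+q)$, gives $\chi^1_i=\Omega_P(1+q)$. So $\hat\chi=\chi^1/|\chi^1|$ has $\hat\chi_i=\Omega_P(1)$. Since $h_i=\Omega_P(1)$, also $\max_k|u^1_{Lk,i}|=\Omega_P(1)$. Therefore

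$$\max_k|\hat\chi\circ u^1_{Lk}|=\Omega_P(1).\tag{10}$$

The first gradient of $a$ is zero. By Lemma 1(c), its processed gradient at step 2 is $U^a=\sigma\operatorname{sign}((\hat\chi\circ u^1)\cdot Z+o_P(1))$. Since $p\to\infty$,

$$Q_2'(0)=-\sum_{l,k}u^1_{lk}\circ\langle U^a_{lk},Z_l\rangle+o_P(1).$$

Pairing with $\hat\chi$ and using (5),

$$\hat\chi\cdot Q_2'(0)=-\sigma\sum_{l,k}\|(\hat\chi\circ u^1_{lk})\cdot Z_l\|_1+o_P(1).$$

Assumption 1(b) and (10) now give (8).

**Init[B].** Here $b^1=0$ and $\chi\cdot(z^1\circ\zeta)=-\lambda_1\|(\chi\circ\zeta)\cdot Z\|_1$, which is $\Omega_P(1)$ for $l=L$. If $q$ is bounded, this gives $Q_1'(0)=\Omega_P(1)$ as before.

Suppose $q\to\infty$. Since $p\le\varepsilon\to0$, we have $\chi^1=\chi+o_P(1)$. Lemma 1(c) and (5) give

$$\chi\cdot Q_2'(0)=-\sigma\sum_{l,k}\|(\chi\circ z^1_{lk})\cdot J_l\|_1+o_P(1).$$

We have $|\chi\circ z^1_{Lk}|=\Omega_P(1)$, so (6) gives (8).

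**The analytic one-layer case.** Along a subsequence, either $\varepsilon\to0$ or $\eta\asymp n^{-1/2}$. Only the second case remains. There $p\asymp\Gamma\asymp\sqrt n$ and $q\asymp1$.

Let $F_t(\lambda)=(f_t-f_0)/\Gamma$ as a function of $\lambda=\lambda_t$. Each entry of $Z_B$ is a real polynomial of degree at most two in $\lambda$, with coefficients bounded by $K$. Thus $F_t$ is holomorphic and bounded by $K$ on a neighborhood of $[0,1]$ of width $1/K$. As before, it suffices to show $F_2'(0)=\Omega_P(1)$.

Take $\lambda=n^{-1/4}$. The resulting state is covered by Lemma 1 with $p$ replaced by $\lambda p$, for which $\varepsilon\to0$. So $F_2(\lambda)=Q_2(\lambda)+o_P(\lambda)$. Both functions are $O_P(n^{-1/2})$ at $0$ and have second derivatives $O_P(1)$. Hence $F_2'(0)=Q_2'(0)+o_P(1)$. The proof that $Q_2'(0)=\Omega_P(1)$ used Lemma 1 only at the state after step 1, where we may take $p=0$. It therefore still applies. ∎

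### A.4 Descent at the Critical Scale

**Lemma 3.** *Use Init[A] and any schedule. If $\varepsilon\to0$, $q\to0$ and $p\to\infty$, then*

$$\chi\cdot(f_2-f_0)=-pq\,\big[\sigma\lambda_2(\lambda_1+\lambda_2)X_n+o_P(1)\big],\qquad X_n=\sum_{l,k}\|(\chi\circ s_{lk})\cdot Z_l\|_1=\Theta_P(1).$$

*Proof.* We have $\chi^1=\chi+o_P(1)$. The first two gradients of $b$ are thus $G=(\chi\circ\xi)\cdot J$ and $G+o_P(1)$. Fix $\theta>0$. On the coordinates with $|G_j|\ge\theta$, the second processed gradient differs from $\operatorname{sign}G$ by $o_P(1)$ in norm.

Let $J^{(j)}$ be the $j$-th row of $J$. Given $v$, the variable $G_j$ is Gaussian with standard deviation at least $\kappa\min_i|\chi_i|\,|J^{(j)}|$. Hence

$$\mathbb E\Big[n^{-1}\sum_j|J^{(j)}|\,\mathbf 1_{|G_j|<\theta}\ \Big|\ v\Big]\le\frac{C\theta}{\min_i|\chi_i|}.$$

Letting $\theta\to0$ gives $u^2=-(\lambda_1+\lambda_2)s+o_P(1)$. Also $a^2=\sigma\lambda_2\operatorname{sign}((\chi\circ s)\cdot Z+o_P(1))$. The formula follows from (2) and (5). Finally, $X_n=\Omega_P(1)$ by (9) and Assumption 1(b). ∎

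**Lemma 4.** *There is a constant $\Lambda_0$ such that the following holds for Init[A] and any schedule satisfying (3). If $p\to\infty$ and $pq\to0$, then*

$$\liminf_n\frac{R_n(0)-R_n}{pq}>0.$$

*Proof.* Here $\varepsilon\to0$ and $\chi^t=\chi+o_P(1)$ for all $t$. For each $(l,k)$, put $\bar z=z+\xi/p$ and $P^t=-\chi\cdot(u^t\circ\bar z^t)$. By Lemma 1,

$$\frac{\mathcal L_0-\mathcal L_T}{pq}=\sum_{l,k}P^T_{lk}+o_P(1).$$

The left side and each $P^T_{lk}$ are bounded by $K$, so the $o_P(1)$ terms in this proof can be ignored when taking expectations. For $T=2$, Lemma 3 gives the claim.

For general $T$, let $\Lambda=\sum_t\lambda_t$. We show that each $P^T$ loses at most linearly in $\Lambda$, while one of them gains quadratically with positive probability. From here on, $K$ and all constants are independent of $T$ and of the schedule.

By Lemma 1(c), the rescaled negative gradients of $b$ and $a$ at time $t$ are

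$$G_b^t=-(\chi\circ\bar z^t)\cdot J,\qquad G^t_a=-(\chi\circ u^t)\cdot Z,$$

up to errors $o_P(1)$. At $t=0$ there is no error. At $t=1$ the error for $b$ is $o_P(1/p)$, because $a^1=0$.

*Step 1: a linear lower bound.* Let $U_b,U_a$ be the processed negative gradients at step $t+1$. By bilinearity and (U1),

$$P^{t+1}-P^t\ge\lambda_{t+1}\big(\langle U_b,G^t_b\rangle+\langle U_a,G_a^t\rangle\big)-K\lambda_{t+1}^2 .$$

Also by (U1), $\|G^s-G^t\|\le K(t-s)$ for both factors. Apply (U2) to each coordinate with $\gamma=G^t_j$, and use $\sup_t\sum_s\nu_{ts}(t-s)^2<\infty$. Each inner product is then at least $-K-o_P(1)$. Since $P^0=0$,

$$P^T\ge-K\Lambda-o_P(1).\tag{11}$$

*Step 2: a quadratic gain.* Take $(l,k)=(L,1)$, and work on the event where (6) holds and $\|v\|\le2$. For $V\in\{J_L,Z_L\}$, we then have $\|V_i\|\le C$ and $\|V_1\|_1\ge\kappa/2$. Define

$$S_V=\{j:\ |V_{1,j}|\ge\theta,\ \max_i|V_{i,j}|\le1/\theta\}.$$

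By Markov's inequality and Cauchy–Schwarz, $n^{-1}\sum_{j\notin S_V}|V_{1,j}|\le C\theta$. Let $\kappa'=(1-\beta_1)\kappa/24$. We can fix $\theta$ so small that, for every $U$ with entries bounded by $M$,

$$U_j\operatorname{sign}V_{1,j}\ge\tfrac{1-\beta_1}3\ \text{ on }S_V\quad\Longrightarrow\quad\langle U,V_1\rangle\ge2\kappa'.\tag{12}$$

Let $C'=\max(1,CM/\kappa')$. Fix $\delta>0$ with $N\delta C'\le\theta^2/4$ and $N\delta C'^2\le1/2$. Consider the event

$$\mathcal E=\{\chi_1\in[-2,-1],\ \xi_1\in[1,2],\ |\chi_i|\le\delta\text{ and }|\xi_i|\le1\text{ for }i>1\}.$$

It is independent of the schedule. By Section A.1, its probability is at least some $\pi_0>0$.

We claim that on $\mathcal E$, outside an event of vanishing probability,

$$u_1^t-u_1^{t-1}\ge\kappa'\lambda_t\quad(t\ge1),\qquad \bar z^t_1-\bar z_1^{t-1}\ge\kappa'\lambda_t\quad(t\ge2).\tag{13}$$

Recall that $u^0=0$ and $\bar z^1=\bar z^0=\xi/p$. Suppose (13) holds up to time $t$. Every coordinate of $u$ and $\bar z$ changes by at most $CM\lambda_s$ at step $s$. So $|u_i^s|\le C'u_1^s$ and $|\bar z_i^s|\le C'\bar z_1^s$ for all $s\le t$.

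By the choice of $\delta$, on $S_J$ the coordinate $G^s_{b,j}$ equals $|\chi_1|\bar z_1^sJ_{1,j}$ up to a relative error of $1/4$. The gradient error at time $s$ is $o_P(\bar z^s_1)$, because $\bar z^s_1\ge1/p$ for $s\le1$ and $\bar z_1^s\ge\kappa'\lambda_2$ afterwards. So the total relative error is at most $1/2$ on $S_J$, outside a fraction $o_P(1)$ of the coordinates.

The sequence $\bar z_1^s$ is positive and nondecreasing, so (U3) and (12) apply. The exceptional coordinates cost $o_P(1)$ by Cauchy–Schwarz. This gives the bound for $u_1$ at step $t+1$. For $t\ge1$, the same argument with $G_a$, $S_Z$ and the sequence $u_1^s$ gives the bound for $\bar z_1$. This proves (13), and consequently

$$P^T_{L1}\ge\tfrac12u_1^T\bar z_1^T\ge\tfrac12\kappa'^2\Lambda(\Lambda-\lambda_1).$$

*Step 3: conclusion.* Use (11) for the other components and off $\mathcal E$. Since $\lambda_1\le1$, Jensen's inequality gives

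$$\liminf_n\mathbb E\sum_{l,k}P_{lk}^T\ge\tfrac12\pi_0\kappa'^2\big((\mathbb E\Lambda)^2-\mathbb E\Lambda\big)-C\,\mathbb E\Lambda .$$

This is positive when $\mathbb E\Lambda\ge\Lambda_0$ for a large enough constant $\Lambda_0$. ∎

### A.5 Proofs of Corollary 1 and Theorem 2

**Corollary 1.** There are $\bar\varepsilon,c_1>0$ such that $\mathbb E|f_T-f_0|^2\ge4c_1\Gamma^2$ whenever $n$ is large and $\varepsilon\le\bar\varepsilon$. Otherwise, there would be a sequence with $n\to\infty$, $\varepsilon\to0$ and $\mathbb E|f_T-f_0|^2=o(\Gamma^2)$, contradicting Theorem 1. Since $\mathcal L_T\ge\frac14|f_T-f_0|^2-\mathcal L_0$,

$$R_n\ge c_1\Gamma^2-C\qquad\text{when }\varepsilon\le\bar\varepsilon.\tag{14}$$

So $\Gamma$ is bounded along any useful sequence.

If $\Gamma\to0$ along a subsequence, Lemma 1(a) gives $(\mathcal L_0-\mathcal L_T)_+\to0$ in probability. This variable is dominated by the uniformly integrable $\mathcal L_0$, so the sequence is not useful. Hence $\Gamma=\Theta(1)$. The table follows from $q/p=\rho/\sqrt n$. ∎

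**Theorem 2.** Here $\Gamma=\sqrt n\,\eta+n^{3/2}\eta^2$ and $\varepsilon\le\eta+n\eta^2+\sqrt n\,\eta$.

(a) The first claim follows from $|f_T-f_0|\le K\Gamma$. The second follows from the same bound at step 2 and Lemma 3.

(b) Suppose that $c_mn^{-3/4}$ fails to be useful for some sequence $c_m\to0$. Choose increasing widths $n_m$ with $c_mn_m^{1/4}\ge m$ and $R_{n_m}(0)-R_{n_m}(c_mn_m^{-3/4})\le c_m^2/m$. Along them, $p\to\infty$ and $pq=c_m^2\to0$. This contradicts Lemma 4.

(c) For small $\bar c$ and large $n$, the range $\eta\le\bar c\,n^{-1/2}$ lies inside $\{\varepsilon\le\bar\varepsilon\}$. Apply (14) and Corollary 1, and note that $\Gamma\asymp1$ is equivalent to $\eta\asymp n^{-3/4}$. If a useful sequence exists, every optimal sequence is useful. In the analytic one-layer case, the last sentence of Theorem 1 gives (14), and hence the same conclusions, for any $\bar c$.

(d) We have $|f_T-f_0|\le K\sqrt n\max\|Z_B\|$ and $\|Z_B\|\le C\eta|Z_A|$. Lemma 1 gives $|Z_A|\le Kn^{1/4}$, and Theorem 1 gives $|f_T-f_0|=\Omega_P(1)$. Together these give all four bounds. ∎

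### A.6 Proof of Theorem 3

Let $c_n\to c>0$. Then $pq=c_n^2$ and $p=c_n(\sqrt n/\rho_n)^{1/2}\to\infty$, so $q\to0$ and $\varepsilon\to0$. By Lemma 1,

$$\chi^t=\chi+c^2\sum_{l,k}u^t_{lk}\circ z^t_{lk}+o_P(1).$$

The Gaussian vectors $(\chi,\xi)$ converge in law to those of (4), because their covariances converge.

**One update.** Let $V$ be $J_l$ or $Z_l$. Suppose that the histories $w_n$ converge in law to a history that is almost surely nonzero, and that $\|e_n^s\|=o_P(1)$. We claim that

$$\big\langle U_t\big((w^s_n\cdot V+e_n^s)_{s<t}\big),V\big\rangle=\mathcal U_t^{\mathsf V}(w_n)+o_P(1).\tag{15}$$

Consider first deterministic sequences with $w_n\to w\ne0$, $\|e_n^s\|\to0$ and converging empirical laws. The joint empirical law of the rows and their gradient histories converges to the law of $(\mathsf V,(w^s\cdot\mathsf V)_s)$. By Assumption 2, the limiting gradient history is almost surely nonzero, so it is a continuity point of the bounded map $U_t$. The rows are uniformly integrable. The left side of (15) therefore converges to $\mathcal U_t^{\mathsf V}(w)$.

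The map $\mathcal U^{\mathsf V}_t$ is continuous away from $0$, by dominated convergence. So the approximation is uniform over compact sets of nonzero histories, and (15) follows by tightness.

**Induction on $t$.** By (15) and the continuous mapping theorem, it remains to identify the limiting histories and to check that they are almost surely nonzero. We use Lemma 1(c) and the scale invariance of $U_t$.

- For $b$ at steps 1 and 2, every entry of the history tends to $\chi^0\circ\xi\ne0$. This gives $u^1$ and $u^2$ in (4).
- For $a$, the first update is exactly zero. At later steps the history is $(\chi^s\circ u^s)_{s<t}$. It contains $\chi^0\circ u^1$, which is nonzero because $(\chi^0\circ u^1)\cdot\xi=-\lambda_1\mathbb E_{\mathsf J}|(\chi^0\circ\xi)\cdot\mathsf J|<0$.
- For $b$ at steps $t\ge3$, divide all gradients by $p$. The history becomes $(\chi^s\circ z^s)_{s<t}$, which contains $\chi^2\circ z^2$.

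In the last case, $z^2\neq0$ because $(\chi^0\circ u^1)\cdot z^2=-\sigma\lambda_2\mathbb E_{\mathsf Z}|(\chi^0\circ u^1)\cdot\mathsf Z|<0$. Also, $\chi^2-\chi^0$ is unchanged when $\chi^0$ is multiplied by a positive scalar. So on almost every ray, each coordinate of $\chi^2$ vanishes for at most one value of $|\chi^0|$. The vector $\chi^0$ has a density and is independent of $(\xi,\lambda)$. Hence all coordinates of $\chi^2$ are nonzero almost surely, and $\chi^2\circ z^2\ne0$.

This proves convergence in law. The bound $|f_T-f_0|\le K\Gamma$ gives uniform integrability, so $R_n(c_n)\to R_\infty(c)$. The same bound handles $c_n\to0$. Convergence along all convergent sequences $c_n$ implies that $R_\infty$ is continuous and that the convergence is locally uniform. This proves (a).

For (b), every fixed $c$ satisfies $\varepsilon\le\bar\varepsilon$ for large $n$. By (14), $R_n\ge c_1c^4-C$ on the search range, and the same bound holds for $R_\infty$. Optimal sequences are therefore bounded. By (a), their limit points minimize $R_\infty$, and the optimal values converge. The argument for Theorem 2(b) applies to any fixed sequence $\rho_n=o(\sqrt n)$ and gives $\min R_\infty<R_\infty(0)$. ∎

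### A.7 Proof of Proposition 1

The operator norm bounds for Gaussian matrices are standard [16]. We use the master theorem of [17] for one forward and one backward pass. It applies because $v$ is centered, independent of the backbone, and used only as the head. For (1), it says that the empirical average over rows of any polynomially bounded function converges almost surely to its expectation under

$$
\begin{aligned}
\mathsf Y_0&=(w\cdot x_i)_i,& \mathsf Z_l&=\phi(\mathsf Y_{l-1}),& \mathsf Y_l&=\tau\mathsf Y_{l-1}+G_l,\\
\mathsf J_L&=\mathsf v\,\phi'(\mathsf Y_L),& \mathsf J_{l-1}&=\tau\mathsf J_l+\phi'(\mathsf Y_{l-1})\circ G_l'.
\end{aligned}
$$

Here $w\sim\mathcal N(0,I_d/d)$, $\mathsf v\sim\mathcal N(0,1)$, $G_l\sim\mathcal N(0,\mathbb E\,\mathsf Z_l\mathsf Z_l^\top)$ and $G'_l\sim\mathcal N(0,\mathbb E\,\mathsf J_l\mathsf J_l^\top)$ are independent. By Fubini's theorem, the convergence also holds conditionally on almost every backbone.

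The functions $w\mapsto\phi(w\cdot x_i)$ are linearly independent. To see this, suppose a vanishing combination has a nonzero coefficient on $x_1$. For each $i>1$, differentiate in the sense of distributions along a direction orthogonal to $x_i$ but not to $x_1$. This gives $\phi^{(N-1)}=0$. But $\phi$ is Lipschitz and not affine, so it is not a polynomial.

Thus $G_1$ is nondegenerate, and $\mathsf Y_1$ has a positive density. Whenever $\mathsf Y_l$ has a positive density, no nontrivial combination of the $\phi(\mathsf Y_{l,i})$, or of the $\phi'(\mathsf Y_{l,i})$, vanishes almost surely, since $\phi$ and $\phi'$ are nonconstant. By induction, every $\mathsf Y_l$ with $l\ge1$ has a positive density. This gives Assumption 1(c). It also gives Assumption 1(b), by compactness and a finite net of the unit sphere.

For analytic $\phi$, these combinations are nonzero analytic functions, so their zero sets are null. Hence $\mathsf Z_l$ and $\mathsf J_L$ give no mass to hyperplanes through the origin. If $\mathsf J_l$ has this property and $l\ge2$, then $G'_l$ is nondegenerate. Since $\phi'(\mathsf Y_{l-1})$ almost surely has no zero coordinate, $\mathsf J_{l-1}$ has a density. This proves Assumption 2. ∎
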